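# Keystone equilibria and the limit of universality for asymmetric Generalized Lotka-Volterra equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Generalized Lotka-Volterra equations for $S$ species with all-to-all random interactions of mean $\mu/S$, variance $\sigma^2/S$ and reciprocal correlation $\gamma$. The rescaled pairs of couplings are drawn independently from a fixed bounded law, symmetric under exchange. We ask how far the description of the equilibria obtained for Gaussian couplings is determined by $\mu,\sigma,\gamma$. For $-1<\gamma\le0$ and $\sigma<\sigma_u=\sqrt{2/(1+\gamma)}$, we prove that with high probability every uninvadable equilibrium follows the cavity solution, whatever the law. This threshold cannot be improved. For every $\sigma>\sigma_u$ we construct a law for which, when $\mu$ is large enough, with high probability each of the $S$ species is the keystone of its own linearly stable, uninvadable equilibrium. For $\gamma<0$ this already happens inside the predicted unique equilibrium phase $\sigma<\sqrt2/(1+\gamma)$. For $\gamma=0$ it happens where the Gaussian calculation finds only unstable equilibria.

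## 1 Introduction

Random models of large ecosystems are useful because their predictions are expected to depend on few features of the interactions. When each species interacts weakly with all the others, its growth rate is a sum of many small terms. One then expects only the means and covariances of the couplings to matter [6], and takes the couplings to be Gaussian.

For the Generalized Lotka-Volterra equations, the Gaussian choice leads to a detailed picture. The cavity method predicts a unique uninvadable equilibrium up to the variability $\sigma_c=\sqrt2/(1+\gamma)$ [4, 5]. Ros, Roy, Biroli and Bunin [1] counted the equilibria with the replicated Kac-Rice method; see also [2, 3]. For uncorrelated couplings they find that only the cavity diversity occurs below $\sigma_c$, and that all uninvadable equilibria are linearly unstable above $\sigma_c$. They propose extending the calculation to other interaction matrices.

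The rigorous results known to us cover a smaller range. For $\sigma<1/\sqrt{2(1+\gamma)}$ there is a unique globally stable equilibrium [7], and for centered Gaussian couplings it has the cavity distribution [8]. Non-Gaussian symmetric couplings are treated in [9], also under a condition ensuring global stability. The message passing iterations behind these proofs are universal [10].

Departures from the Gaussian picture are known for strong or sparse interactions [12, 13]. In a different sense, they also occur for the submatrix of surviving species [11]. None of these works shows a dependence on the law of dense, weak couplings.

In this work we show that there is such a dependence, and for $\gamma\le0$ we find exactly where it starts. A species with abundance of order $\sqrt S$ contributes a term of order one to each growth rate, so the central limit theorem does not apply to it. It can sustain this abundance if the species it favors favor it in return. We call it a *keystone*. Suitable laws support keystones as soon as $\sigma>\sigma_u=\sqrt{2/(1+\gamma)}$, provided $\mu$ is large. For $\gamma\le0$, no bounded law supports them below $\sigma_u$, and the cavity solution then describes all uninvadable equilibria. This range is twice that of [7, 8].

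Several ingredients have precedents. Localized vectors spoil universality in large deviations of random matrices [14], although here they occur for typical matrices. Separating large coordinates from spread ones is a standard device [15]. Kac-Rice bounds for approximate solutions appear in [16], and our treatment of determinants follows [17, 18].

Section 2 defines the model and states the results. Section 3 sets up a smoothed Kac-Rice calculation for non-Gaussian couplings, and Section 4 solves the resulting self-consistent equations. Section 5 constructs the keystone equilibria, and Section 6 concludes. The technical estimates are proved in the Appendices.

## 2 The model and its range of universality

The abundances $N_i\ge0$, $i=1,\dots,S$, evolve according to
$$\frac{dN_i}{dt}=N_iF_i(N),\qquad F_i(N)=\kappa-N_i-\mu\, m(N)-\frac{\sigma}{\sqrt S}\sum_j a_{ij}N_j, \tag{1}$$
where $\kappa,\sigma>0$ and $m(N)=S^{-1}\sum_jN_j$. We take $a_{ii}=0$, and the pairs $(a_{ij},a_{ji})$, $i<j$, independent with a common law. The law is *admissible* if it does not depend on $S$, has bounded support, is invariant under exchange of the two entries, and satisfies
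$$\langle a_{12}\rangle=0,\qquad \langle a_{12}^2\rangle=1,\qquad \langle a_{12}a_{21}\rangle=\gamma .$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $x_\pm$ for entrywise positive and negative parts. "With high probability" (w.h.p.) refers to $S\to\infty$ with all other parameters fixed.

### 2.1 Equilibria and their description: diversity, stability, the cavity solution

An equilibrium satisfies $N_iF_i(N)=0$ for all $i$. It is *saturated* if $F_i\le0$ for every absent species, and *uninvadable* if these inequalities are strict. Its diversity $\phi(N)$ is the fraction of species present. It is *linearly stable* if all eigenvalues of the Jacobian of (1) have negative real part. We set
$$\phi_{\rm May}=\frac1{\sigma^2(1+\gamma)^2},\qquad \sigma_c=\frac{\sqrt2}{1+\gamma},\qquad \sigma_u=\sqrt{\frac2{1+\gamma}}. \tag{2}$$

Let $Z$ be a standard Gaussian variable, $w_0(\Delta)=\mathbb P(\Delta+Z>0)$, and $w_n(\Delta)=\mathbb E(\Delta+Z)_+^n$ for $n\ge1$. The cavity equation [4, 1] is
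$$\sigma\,[w_2(\Delta)+\gamma w_0(\Delta)]=\sqrt{w_2(\Delta)}. \tag{3}$$
For $-1<\gamma\le0$ it has a unique solution $\Delta_{\rm cav}$, which has the sign of $\sigma_c-\sigma$. Indeed, $w_2/w_0=\mathbb E[(\Delta+Z)^2\mid\Delta+Z>0]$ increases with $\Delta$. Hence $\sqrt{w_2}\,(1+\gamma w_0/w_2)$ increases strictly from $0$ to $\infty$ on the interval where it is positive. It equals $1/\sigma_c$ at $\Delta=0$.

Put $\phi_{\rm cav}=w_0(\Delta_{\rm cav})$. We say that *the cavity solution is exhaustive* if, for every $\varepsilon>0$ and every bounded Lipschitz $\psi$, w.h.p. all saturated equilibria satisfy
$$|\phi(N)-\phi_{\rm cav}|\le\varepsilon,\qquad \max_iN_i\le\varepsilon|N|,\qquad
\left|\frac1S\sum_i\psi\Big(\frac{\sqrt S N_i}{|N|}\Big)-\mathbb E\,\psi\Big(\frac{(\Delta_{\rm cav}+Z)_+}{\sqrt{w_2(\Delta_{\rm cav})}}\Big)\right|\le\varepsilon. \tag{4}$$

### 2.2 Universal and non-universal features: the results

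**Theorem 1.** *Let $-1<\gamma\le0$, and fix any admissible law and any $\mu\in\mathbb R$.*

*(a) If $\sigma<\sigma_u$, the cavity solution is exhaustive. If also $\mu\ge0$, w.h.p. a saturated equilibrium exists.*

*(b) If $\sigma<\sigma_c$, then for every $\varepsilon>0$, w.h.p. the saturated equilibria have at most $e^{\varepsilon S}$ distinct supports.*

**Theorem 2.** *Let $-1<\gamma\le1$, $\sigma>\sigma_u$ and $k\in\mathbb N$. For every sufficiently small $p>0$ there are an admissible law and a number $\mu_0$ such that, for each fixed $\mu\ge\mu_0$, the following holds w.h.p. Every set $K$ of species with $1\le|K|\le k$ has an uninvadable equilibrium $N^K$ with these properties.*

*(a) Its $|K|$ most abundant species are those of $K$. Their abundances are of order $\sqrt S$ and at least $|N^K|/(2\sqrt k)$, while $m(N^K)$ is of order one.*

*(b) Its diversity lies in $[p/2,\,2kp]$.*

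*(c) If $|K|=1$, it is linearly stable.*

*In particular, there are at least $\binom Sk$ uninvadable equilibria, and at least $S$ linearly stable ones.*

Theorem 2 shows that the threshold in Theorem 1(a) is optimal. For instance, $\gamma=-1/2$ gives $\sigma_u=2$ and $\sigma_c=2\sqrt2$, and the ratio $\sigma_c/\sigma_u$ diverges as $\gamma\to-1$. The next result identifies a property of Gaussian pairs that restores the threshold $\sigma_c$.

**Theorem 3.** *Let $-1<\gamma\le0$ and $\mu\in\mathbb R$, and fix an admissible law with $\langle a_{21}\mid a_{12}\rangle=\gamma a_{12}$. If $\sigma<\sigma_c$, the cavity solution is exhaustive. If $\sigma>\sigma_c$, there is $\delta>0$ such that w.h.p. all saturated equilibria have diversity larger than $\phi_{\rm May}+\delta$.*

This covers independent bounded entries, and entries $\pm1$ with any $\gamma\in(-1,0]$. Theorems 2 and 3 thus give two admissible laws with the same $\mu,\sigma,\gamma$ and provably different equilibria.

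## 3 Getting around Gaussianity: the smoothed Kac-Rice calculation

In Sections 3 and 4 we assume $-1<\gamma\le0$. Constants $C,c$ depend only on $\sigma$ and the law, unless stated otherwise.

Let $J=-\sigma a/\sqrt S$. A *normalized solution* is a pair $(x,\theta)\in\mathbb R^S\times\mathbb R$ such that
$$x=\theta\mathbf 1+JN,\qquad N=x_+,\qquad |N|^2=S. \tag{5}$$
Every saturated equilibrium gives one: take $x=N+F(N)$ and $\theta=\kappa-\mu m(N)$, and rescale. Conversely,
$$N=(\theta\mathbf 1+JN)_+,\quad \theta+\mu m(N)>0\quad\Longrightarrow\quad \frac{\kappa N}{\theta+\mu m(N)}\ \text{ is a saturated equilibrium.} \tag{6}$$

### 3.1 The interaction matrix: sparse vectors and determinants

Define
$$u(\phi)=\tfrac12\Big(1+\sqrt{1-4\gamma\sigma^2\min(\phi,\phi_{\rm May})}\Big)\in\Big[1,\frac1{1+\gamma}\Big].$$
For $\phi\le\phi_{\rm May}$ this satisfies $u(1-u)=\gamma\sigma^2\phi$. For $\phi\ge\phi_{\rm May}$ it equals $1/(1+\gamma)$. The determinant term of [1] can be written as
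$$d(\phi)=\begin{cases}\phi\log u+\phi\,\dfrac{1-u}{2u},&\phi\le\phi_{\rm May},\\[2mm] \dfrac1{2\sigma^2(1+\gamma)}-\dfrac\phi2+\dfrac\phi2\log(\sigma^2\phi),&\phi\ge\phi_{\rm May}.\end{cases} \tag{7}$$
For a set $I$ of species, let $L_I=\mathrm{Id}-J_{II}$. The following estimates are proved in Appendix B.1.

**Lemma 1.** *W.h.p. $\|J\|\le C$. For every $\delta>0$ there are $t,\tau\in(0,1)$ such that w.h.p.:*

*(i) every $v$ with at most $tS$ non-zero entries satisfies*
$$|v\cdot Jv|\le\delta|v|^2,\qquad |v\cdot J\mathbf 1|\le\delta|v|\sqrt S,\qquad \tfrac12|(J+J^T)v|\le(\sigma/\sigma_u+\delta)|v|;$$

*(ii) every $I$ satisfies $\frac12\log\det(L_I^TL_I+\tau^2)\le S\,[d(|I|/S)+\delta]$.*

It follows that w.h.p. all normalized solutions have $|\theta|\le C$, and hence $|x|\le C\sqrt S$. For $\theta>0$, use the entrywise inequality $\theta\mathbf 1\le N-JN$. For $\theta<0$, the support of $N$ has at most $CS/\theta^2$ elements, and $S=N\cdot x\le N\cdot JN$. This contradicts (i) with $\delta=1/2$ if $|\theta|$ is large.

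### 3.2 Separating the dominant species

Fix a large cutoff $R$. A *frame* consists of:

- a set $M$ of at most $CS/R^2$ species;
- a vector $v$ of non-negative integers, supported in $M$, with $|v|^2\le S$;
- a number $\vartheta\in R^{-1}\mathbb Z$ with $|\vartheta|\le C$.

Since $\sum_iv_i\le CS/R$, there are at most $\exp(CS\log R/R^2)$ frames for large $S$. Given a frame, set
$$h=\vartheta\mathbf 1+Jv,\qquad b=J^Tv,\qquad B=\{i\notin M:|h_i|\le R^2\},$$
$$G(y)=y-h_B-J_{BB}\,y_+\qquad(y\in\mathbb R^B).$$
The vector $h$ contains the action of the dominant species on the others, and $b$ describes the reverse action. Vectors in $\mathbb R^B$ are extended by zero when needed. The objects $B,h_B,b_B$ depend only on the pairs that meet $M$. We write $\langle\cdot\rangle_M$ for the average conditioned on those pairs.

The frame of a normalized solution is given by $M=\{i:|x_i|>R\}$, by $v_i=\lfloor N_i\rfloor$ on $M$, and by the grid point $\vartheta$ nearest to $\theta$. At most $CS/R^4$ species lie outside $M\cup B$, and each has $N_i\le R$. Therefore
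$$|B^c|\le CS/R^2,\qquad |N-v-N_B|\le C\sqrt S/R,\qquad |G(x_B)|\le C\sqrt S/R. \tag{8}$$
Take the scalar product of (5) with $v$. Using $|v|^2\le v\cdot x$, (8) and Lemma 1(i), we obtain
$$|v|^2\le b\cdot N_B+\delta_RS,\qquad \delta_R\to0\ \text{ as }R\to\infty. \tag{9}$$
Also $|v|^2+|N_B|^2\ge S-CS/R$ and $|b|\le C\sqrt S$. Hence $|N_B|^2\ge2q_0S$ for all large $R$, with $q_0>0$ independent of $R$.

### 3.3 The smoothed count and its average

For $y\in\mathbb R^B$, let $\phi(y)=S^{-1}\#\{i:y_i>0\}$ and $q(y)=|y_+|^2/S$. Let $g_V$ be the centered Gaussian density on $\mathbb R^B$ with covariance $V\,\mathrm{Id}$. Given $\eta\in(0,1]$, we attach to each frame the measure
$$\Pi(dy)=e^{Sd(\phi(y))}\,g_{\eta^2}(G(y))\,dy\quad\text{on}\quad\mathcal D=\{y:\ \max_i|y_i|\le\log S,\ \ q_0\le q(y)\le4\}. \tag{10}$$
This is the Kac-Rice integrand, with the delta function smoothed and the determinant replaced by its asymptotic value.

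Let $V(y)$ be $\sigma^2q(y)+\eta^2$ rounded up to a multiple of $1/S$. Set
$$\mathcal E(\phi)=\tfrac12\big[\phi_{\rm May}-\phi+\phi\log(\phi/\phi_{\rm May})\big]\quad\text{for }\phi>\phi_{\rm May},$$
and $\mathcal E(\phi)=0$ otherwise.

The next two lemmas are proved in Appendix A. The first bounds the average of $\Pi$ by a probability for independent Gaussian variables. The second shows that $\Pi$ detects every solution.

**Lemma 2.** *Fix $R$ and $\eta$. Uniformly over frames, over the values of the pairs meeting $M$, and over measurable $A\subset\mathcal D$ depending only on those pairs,*
$$\langle\Pi(A)\rangle_M\le e^{o(S)}\max_{\phi,V}\ e^{S\mathcal E(\phi)}\,\mathbb P\big(Y\in A,\ \phi(Y)=\phi,\ V(Y)=V\big). \tag{11}$$
*Here $Y=\xi_+/u(\phi)-\xi_-$, and $\xi$ is Gaussian with mean $h_B$ and covariance $V\,\mathrm{Id}$.*

**Lemma 3.** *For every $\delta>0$ there are $\eta\in(0,\delta)$ and $R_0$ such that, for each $R\ge R_0$, the following holds w.h.p. Every normalized solution has, in its own frame, a set $A_x\subset\mathcal D$ with $\Pi(A_x)\ge e^{-\delta S}$. Each $y\in A_x$ satisfies $|y-x_B|\le\delta\sqrt S$, and the supports of $y_+$ and $N$ differ in at most $\delta S$ species.*

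### 3.4 Role of the May bound

Let $\phi>\phi_{\rm May}$ and $r=\sqrt{\phi/\phi_{\rm May}}$. On the event in (11), $\xi$ has $\phi S$ positive entries and $|\xi_+|^2=u^2Sq(Y)\le\phi_{\rm May}VS$. By the exponential Markov inequality, its probability is at most
$$r^{-2\phi S}\,e^{(r^2-1)\phi_{\rm May}S/2}\prod_{i\in B}\mathbb E\Big[1_{\xi_i\le0}+r^2e^{-(r^2-1)\xi_i^2/(2V)}1_{\xi_i>0}\Big].$$
With $\Delta=h_i/\sqrt V$, the $i$-th factor equals
$$w_0(-\Delta)+r\,e^{-(1-r^{-2})\Delta^2/2}\,w_0(\Delta/r).$$
Its derivative in $\Delta$ is $-\Delta(r-r^{-1})\,e^{-(1-r^{-2})\Delta^2/2}w_0(\Delta/r)$. So the factor is at most its value at $\Delta=0$, namely $(1+r)/2$, whatever $h_i$ is.

We have $\mathcal E(\phi)=\phi\log r-(r^2-1)\phi_{\rm May}/2$. The corresponding term in (11) is therefore at most
$$\exp\Big(-S\Big[\phi_{\rm May}\,r^2\log r-\log\frac{1+r}2\Big]\Big)\le\exp\big(-S\,(\phi_{\rm May}-\tfrac12)(r-1)\big). \tag{12}$$

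Suppose now that $\sigma<\sigma_c$, that is, $\phi_{\rm May}>1/2$. Then (12) has two consequences.

First, for any $\delta'>0$, the set $\{\phi(y)\ge\phi_{\rm May}+\delta'/2\}$ has exponentially small average measure, at a rate independent of $R$ and $\eta$. Take $\delta$ small and $R$ large in Lemma 3, and apply Markov's inequality and a union bound over frames. This gives
$$\phi(N)\le\phi_{\rm May}+\delta'\quad\text{for all normalized solutions, w.h.p.} \tag{13}$$

Second, $\langle\Pi(\mathcal D)\rangle\le e^{o(S)}$. Choose one normalized solution for each support. In a given frame, a point $y$ belongs to at most $\sum_{j\le\delta S}\binom Sj$ of the corresponding sets $A_x$. The number of supports is thus w.h.p. at most
$$e^{\delta S}\sum_{j\le\delta S}\binom Sj\sum_{\rm frames}\Pi(\mathcal D).$$
Markov's inequality, with $\delta$ small and $R$ large, proves Theorem 1(b). ∎

## 4 The case $\gamma\le0$: solving the self-consistent equations

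### 4.1 The self-consistent equations

**Lemma 4.** *Fix any $\sigma>0$, a bounded Lipschitz $\psi$, and $\varepsilon>0$. There are $\delta,\eta\in(0,\varepsilon)$ such that, for each large $R$, the following holds w.h.p. Every normalized solution with $\phi(N)\le\phi_{\rm May}+\delta$ has a point $y\in A_x$ for which the four quantities*
$$S\phi(y)-\sum_{i\in B}\mathbb P(\xi_i>0),\qquad u^2|y_+|^2-\mathbb E|\xi_+|^2,$$
$$u\,b\cdot y_+-\mathbb E\,b\cdot\xi_+,\qquad \sum_{i\in B}\big[\psi((y_i)_+)-\mathbb E\,\psi((\xi_i)_+/u)\big] \tag{14}$$
*are at most $\varepsilon S$ in absolute value. Here $u=u(\phi(y))$, and $\xi$ is Gaussian with mean $h_B$ and covariance $V(y)\,\mathrm{Id}$.*

*Proof.* We may restrict to $|h_B|,|b_B|\le C\sqrt S$, a condition on the pairs meeting $M$. For the vector $Y$ of Lemma 2, one has $uY_+=\xi_+$.

Hoeffding's inequality controls the first and last quantities in (14). Gaussian concentration for $|\xi_+|$ and $b\cdot\xi_+$ controls the other two. Thus a violation has probability at most $e^{-4c_1S}$ in (11), where $c_1>0$ depends on $\varepsilon$ and $\psi$ but not on $R$ or $\eta$.

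Choose $\delta<\min(\varepsilon,c_1)$ such that $\mathcal E\le c_1$ on $[0,\phi_{\rm May}+2\delta]$. Take $\eta$ from Lemma 3, and $R$ so large that there are at most $e^{c_1S}$ frames. By Lemma 2 and Markov's inequality, w.h.p. in every frame the violating points with $\phi(y)\le\phi_{\rm May}+2\delta$ have measure less than $e^{-c_1S}$. They cannot cover $A_x$. ∎

Below, $o_*(1)$ denotes an error that can be made arbitrarily small by taking $\varepsilon$ small, then $R$ large, then $S$ large. It is uniform over the solutions covered by Lemma 4.

### 4.2 The feedback on the dominant species: where $\sigma_u$ comes from

Let $\Gamma(s)=\mathbb E(s+\sqrt{V(y)}\,Z)_+$, so that $0\le\Gamma'\le1$. By Lemma 1(i) and (8),
$$\sum_{i\in B}b_i=v\cdot J\mathbf 1-\sum_{i\notin B}b_i=o_*(1)S.$$
Combining this with (9) and the third quantity in (14) gives
$$u|v|^2\le\sum_{i\in B}b_i\big[\Gamma(\vartheta+(Jv)_i)-\Gamma(\vartheta)\big]+o_*(1)S. \tag{15}$$
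Each term of the sum is at most $(b_i(Jv)_i)_+\le\frac14(b_i+(Jv)_i)^2$. Hence, by Lemma 1(i),
$$u|v|^2\le\tfrac14|(J+J^T)v|^2+o_*(1)S\le\frac{\sigma^2}{\sigma_u^2}|v|^2+o_*(1)S. \tag{16}$$
Since $u\ge1$, the condition $\sigma<\sigma_u$ forces $|v|^2=o_*(1)S$.

### 4.3 When no species dominates: recovering the cavity solution

Suppose that $|v|^2=o_*(1)S$, for any value of $\sigma$. Then
$$\max_iN_i=o_*(1)\sqrt S,\qquad |h-\theta\mathbf 1|=o_*(1)\sqrt S,\qquad q(y)=1+o_*(1).$$
Put $\Delta=\theta/\sigma$ and $\phi=\phi(N)$. The first two quantities in (14) give, up to errors $o_*(1)$,
$$\phi=w_0(\Delta),\qquad u(\phi)^2=\sigma^2w_2(\Delta),\qquad \phi\le\phi_{\rm May}. \tag{17}$$
The pair $(\phi,\Delta)$ ranges over a compact set, so it must be close to an exact solution of (17).

For an exact solution, the identity $u-u^2=\gamma\sigma^2\phi$ gives $u=\sigma^2(w_2+\gamma w_0)$. Together with $u=\sigma\sqrt{w_2}$, this is (3). Thus $\Delta=\Delta_{\rm cav}$.

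Moreover, $\phi\le\phi_{\rm May}$ implies
$$\frac{u}{\sigma\sqrt\phi}=\frac12\Big[(\sigma^2\phi)^{-1/2}+\big((\sigma^2\phi)^{-1}-4\gamma\big)^{1/2}\Big]\ge\frac{(1+\gamma)+(1-\gamma)}2=1.$$
So $w_2\ge w_0$, and the identity $w_2=w_0+\Delta w_1$ gives $\Delta\ge0$. In particular, (17) has no solution when $\sigma>\sigma_c$.

*Proof of Theorem 1(a).* Since $\sigma<\sigma_u\le\sigma_c$, (13) shows that w.h.p. Lemma 4 covers all normalized solutions. Section 4.2 gives $|v|^2=o_*(1)S$. The argument above gives the first two bounds in (4), and the last quantity in (14) gives the third.

For existence, we use the fact that every finite symmetric game has a symmetric mixed equilibrium [22]. For the payoff matrix $J-\mathrm{Id}$, this is a non-zero $N$ with $N=(\theta\mathbf 1+JN)_+$ for some $\theta$. After normalization, $\theta/\sigma$ is close to $\Delta_{\rm cav}>0$. Hence (6) applies for $\mu\ge0$. ∎

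### 4.4 When the reciprocal coupling is linear on average

*Proof of Theorem 3.* Fix a frame and a value of $V(y)$, and condition on the entries $a_{ij}$ with $i\notin M$, $j\in M$. This determines $B$ and the numbers
$$\Gamma_i=\Gamma(\vartheta+(Jv)_i)-\Gamma(\vartheta),\qquad i\in B.$$
We may assume $\sum_i\Gamma_i^2\le CS$, since this holds when $\|J\|\le C$. The sum in (15) equals
$$\gamma\sum_{i\in B}(Jv)_i\Gamma_i+\sum_{i\in B,\,j\in M}(J_{ji}-\gamma J_{ij})\,v_j\Gamma_i.$$

The first term is non-positive, because $\gamma\le0$ and $\Gamma$ is increasing. The second is a sum of conditionally independent centered terms, whose squared ranges add up to at most $CS$. It exceeds $\varepsilon S$ with probability at most $e^{-c\varepsilon^2S}$. For large $R$, this allows a union bound over the frames and the $O(S)$ values of $V(y)$.

Thus (15) gives $|v|^2=o_*(1)S$ for every $\sigma$. If $\sigma<\sigma_c$, we conclude as in Theorem 1(a). If $\sigma>\sigma_c$, then (17) has no solution. For small $\varepsilon$, it follows that w.h.p. no normalized solution has $\phi(N)\le\phi_{\rm May}+\delta$. ∎

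## 5 Above the threshold: the keystone equilibria

Inequality (16) suggests how to build a keystone. Nearly all the variance of the symmetric part of the couplings should sit on links to species that survive. We therefore concentrate it on a small, fixed fraction of mutualistic pairs.

### 5.1 The law of the couplings

Let $-1<\gamma\le1$ and $\sigma>\sigma_u$. Choose $\beta$ with $\sigma^{-2}<\beta<(1+\gamma)/2$, and set $\lambda=\sigma\sqrt\beta>1$. For each pair, take three independent variables:

- $\omega_{ij}=\omega_{ji}$, Bernoulli with parameter $p$;
- $U_{ij}=U_{ji}$, centered uniform with variance $(1+\gamma)/2-\beta$;
- $W_{ij}=-W_{ji}$, centered uniform with variance $(1-\gamma)/2$ (so $W=0$ if $\gamma=1$).

The law of
$$a_{ij}=-\sqrt\beta\,\frac{\omega_{ij}-p}{\sqrt{p(1-p)}}+U_{ij}+W_{ij} \tag{18}$$
is admissible, with correlation $\gamma$. We prove Theorem 2 for this law, with $\mu_0=\lambda^2/p$.

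In this section, constants depend on $\sigma,\gamma,\beta,k$ but not on $p$. We first take $p$ small and then $S$ large. With $\ell=\lambda/\sqrt{p(1-p)}$, we have
$$\sqrt S\,J_{ij}=\ell\,\omega_{ij}+O(1)\qquad(i\ne j).$$

Fix $K$, and let $n_i=\sum_{j\in K}\omega_{ij}$ for $i\notin K$. The *partners* of $K$ form the set $P=\{i\notin K:n_i\ge1\}$. For $j\in K$, let $P_j=\{i\notin K:n_i=\omega_{ij}=1\}$. Let $e_j$ be the $j$-th basis vector and $f_j=\mathbf 1_{P_j}/\sqrt{|P_j|}$. These $2|K|$ vectors are orthonormal. Define
$$N^0=\sum_{j\in K}\Big(e_j+\frac{f_j}\lambda\Big),\qquad J_0=\lambda\sum_{j\in K}(e_jf_j^T+f_je_j^T),\qquad X=\frac{\sqrt S}{\lambda}\,J\sum_{j\in K}f_j .$$
The following estimates are proved in Appendix B.2.

**Lemma 5.** *For small $p$, w.h.p. $\|J\|\le C$ and, for all $K$ with $1\le|K|\le k$:*

*(i) $|P_j|=pS(1+O(p))$ for $j\in K$, and $\#\{i:n_i\ge2\}\le Cp^2S$;*

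*(ii) $\sum_{i\notin K}X_i^4\le CS$;*

*(iii) $\|J_{II}-J_0\|\le Cp^{1/8}$ for every $I$ obtained by adding at most $4p^{4/3}S$ species to $K\cup P$.*

### 5.2 From the approximate to the exact equilibrium

Set $\theta=-(1-\lambda^{-2})\ell/\sqrt S$, $z(N)=\theta\mathbf 1+JN$ and $T(N)=z(N)_+$. We look for a fixed point of $T$ in the closed set
$$\mathcal X=\big\{N\in\mathbb R^S:\ |N-N^0|\le p^{1/5},\ \ |\mathrm{supp}\,N\setminus(K\cup P)|\le p^{4/3}S\big\}.$$

**The signs of $z(N)$.** For $j\in K$, Lemma 5(i) gives $z_j(N^0)=1+O(\sqrt p)$. Hence $z_j(N)>0$ on $\mathcal X$. For $i\notin K$,
$$\sqrt S\,z_i(N)=\ell\,(n_i-1+\lambda^{-2})+X_i+\sqrt S\,[J(N-N^0)]_i+O(1). \tag{19}$$
The first term is at least $c\ell$ on $P$ and at most $-c\ell$ off $P$. For $N\in\mathcal X$, the number of indices at which $z_i(N)$ fails to have this sign is therefore at most
$$CS\,(\ell^{-4}+p^{2/5}\ell^{-2})\le Cp^{7/5}S\le p^{4/3}S. \tag{20}$$

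**The error at $N^0$.** By (19) and Lemma 5(i), the quantity $\sqrt S\,|T_i(N^0)-N_i^0|$ is at most:

- $C+|X_i|$ if $n_i=1$;
- $C\ell+|X_i|$ if $n_i\ge2$;
- $|X_i|\,1_{|X_i|\ge c\ell}$ if $n_i=0$.

Lemma 5(ii) gives $\sum_{i\in P}X_i^2\le C\sqrt p\,S$ and $\sum_{i\notin K}X_i^2\,1_{|X_i|\ge c\ell}\le CpS$. Hence
$$|T(N^0)-N^0|\le Cp^{1/4}. \tag{21}$$

**The contraction.** The symmetric matrix $\mathrm{Id}-J_0$ has eigenvalues $1$ and $1\pm\lambda$, so its inverse has norm at most $C$. Define
$$\Psi(N)=(\mathrm{Id}-J_0)^{-1}\big(T(N)-J_0N\big).$$
This map has the same fixed points as $T$. Its coordinates outside $K\cup P$ are those of $T(N)$.

Let $N,N'\in\mathcal X$. Then $T(N)-T(N')=DJ(N-N')$ for a diagonal matrix $D$ with entries in $[0,1]$. By (20), we can take $D$ to be the indicator of $K\cup P$ except at no more than $2p^{4/3}S$ indices, none of them in $K$. Let $I$ be the union of $K\cup P$ and the supports of $N$, $N'$ and $D$. Lemma 5(iii) gives
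$$\|DJ_{II}-J_0\|\le\|J_{II}-J_0\|+\|(\mathrm{Id}-D)J_0\|\le Cp^{1/8}+Cp^{1/6}.$$

Thus $\Psi$ is $\frac12$-Lipschitz on $\mathcal X$ for small $p$. By (20) and (21), it maps $\mathcal X$ into itself. It therefore has a fixed point $N=T(N)$ in $\mathcal X$.

### 5.3 Abundance, uninvadability and linear stability

By (20), the support $I$ of $N$ differs from $K\cup P$ in at most $p^{4/3}S$ species. This proves (b).

We have $N_j=1+O(p^{1/5})$ on $K$, $N_i\le2p^{1/5}$ elsewhere, and $|N|^2\le2k$. The vector $N-N^0$ has at most $CpS$ non-zero entries, so the Cauchy-Schwarz inequality gives
$$\lambda\sqrt{pS}\,\big(\theta+\mu m(N)\big)=\mu p|K|\,\big(1+O(p^{1/5})\big)-(\lambda^2-1)\big(1+O(p)\big).$$
For $\mu\ge\lambda^2/p$, the right side is at least $1/2$. By (6), multiplying $N$ by a factor of order $\sqrt S$ produces a saturated equilibrium $N^K$. This proves (a).

We next check that the growth rates of absent species are strictly negative. Given $\omega$, the matrix $J$ has a density on the space of matrices with zero diagonal (symmetric ones if $\gamma=1$). For any set $I$ and $i\notin I$, the rational functions
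$$\det(\mathrm{Id}-J_{II})\qquad\text{and}\qquad 1+J_{iI}(\mathrm{Id}-J_{II})^{-1}\mathbf 1$$
equal $1$ at $J=0$. They are therefore almost surely non-zero. Since $z_i(N)$ is $\theta$ times the second one, $N^K$ is uninvadable.

Finally, let $K=\{j\}$, and consider
$$H=(\partial F_i/\partial N_l)_{i,l\in I}=-\mathrm{Id}+J_{II}-\frac\mu S\mathbf 1_I\mathbf 1_I^T.$$
We have $|\mathbf 1_I/\sqrt{pS}-f_j|\le Cp^{1/6}$ and $\mu p\ge\lambda^2$. For $y$ supported in $I$, Lemma 5(iii) then gives
$$-y\cdot Hy\ge|y|^2-2\lambda\,(y\cdot e_j)(y\cdot f_j)+\lambda^2(y\cdot f_j)^2-Cp^{1/8}|y|^2.$$
The matrix $\begin{pmatrix}1&-\lambda\\-\lambda&1+\lambda^2\end{pmatrix}$ is positive definite. Hence $H+H^T$ is negative definite for small $p$.

By Lyapunov's criterion, with the quadratic form $\mathrm{diag}(N_I^K)^{-1}$, all eigenvalues of $\mathrm{diag}(N^K_I)H$ have negative real part. The Jacobian of (1) is block triangular. Its diagonal blocks are this matrix and the diagonal matrix of the negative numbers $F_i(N^K)$, $i\notin I$. This proves (c), and Theorem 2. ∎

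## 6 Conclusions

For $-1<\gamma\le0$, the largest threshold below which the cavity solution is exhaustive for all admissible laws and all $\mu$ is $\sigma_u=\sqrt{2/(1+\gamma)}$.

When $\gamma<0$, suitable laws with large $\mu$ have an intermediate regime $\sigma_u<\sigma<\sigma_c$ that is absent from the Gaussian phase diagram. There the number of uninvadable equilibria is subexponential, so the complexity does not detect them. Yet at least $S$ of them are stable, and the law can be chosen so that their total number exceeds any prescribed power of $S$.

When $\gamma=0$, it matters whether the couplings are independent or only uncorrelated. For independent bounded couplings and $\sigma>\sqrt2$, all uninvadable equilibria exceed the May bound, as found in [1] for Gaussian ones. For uncorrelated couplings this can fail at every $\sigma>\sqrt2$. These examples do not contradict the Gaussian calculation, but they limit its extension to other laws.

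Several questions remain open. Below $\sigma_u$ we describe all uninvadable equilibria but do not prove that there is exactly one. For $\gamma>0$ the construction applies, but we do not claim that its threshold is optimal. We also do not know whether the total quenched complexity above $\sigma_c$ depends on the law, or how large the basins of the keystone equilibria are.

## A The smoothed Kac-Rice calculation: details

### A.1 Distribution of the forces: proof of Lemma 2

Here constants may also depend on $R$ and $\eta$. Fix $y\in\mathcal D$. Write $n=|B|$, $N=y_+$, $J=J_{BB}$ and $V_0=\sigma^2q(y)+\eta^2$.

For any $s\in\mathbb R^B$, the Fourier representation of the Gaussian density, shifted by $s$, gives
$$\langle g_{\eta^2}(G(y))\rangle_M\le e^{-s\cdot(y-h_B)+\eta^2|s|^2/2}\int\frac{dt}{(2\pi)^n}\,e^{-\eta^2|t|^2/2}\,\big|\langle e^{(s+\mathrm it)\cdot JN}\rangle_M\big|. \tag{22}$$
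We will take $\max_i|s_i|=O(\log S)$. The last average factorizes over pairs. Set $Q_{ij}(s)=\frac12\langle(J_{ij}s_iN_j+J_{ji}s_jN_i)^2\rangle$, so that
$$\sum_{i<j}Q_{ij}(s)=\frac{\sigma^2}{2S}\Big[|s|^2|N|^2+\gamma(s\cdot N)^2-(1+\gamma)\sum_is_i^2N_i^2\Big]. \tag{23}$$

Split the integral according to the set $\mathcal T=\{i:|t_i|>S^{1/8}\}$. For a pair disjoint from $\mathcal T$, Taylor expansion shows that its factor has modulus
$$\exp\big[Q_{ij}(s)-Q_{ij}(t)+O(S^{-9/8}\log^3S)\big].$$
For any other pair, bound the modulus by its value at $t=0$, and expand in the same way. The errors add up to $o(S)$.

Let primes denote restriction to $B\setminus\mathcal T$, and apply (23) to $t'$ and $N'$. Its last term contributes $o(S)$. The remaining integral over $t'$ is bounded by a Gaussian integral with matrix
$$V'\,\mathrm{Id}+\gamma\sigma^2N'N'^T/S,\qquad V'=\eta^2+\sigma^2|N'|^2/S.$$
All its eigenvalues but one equal $V'$, and the remaining one is at least $\eta^2$. Moreover,
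$$(V_0/V')^{n/2}\le\exp(C|\mathcal T|\log^2S).$$
Each coordinate in $\mathcal T$ contributes at most $e^{-cS^{1/4}}$ to the integral. The sum over $\mathcal T$ of these correction factors is therefore bounded. Thus (22) is at most
$$e^{o(S)}(2\pi V_0)^{-n/2}\exp\Big[-s\cdot(y-h_B)+\frac{V_0}2|s|^2+\frac{\gamma\sigma^2}{2S}(s\cdot N)^2\Big].$$

Let $\phi=\phi(y)$, $u=u(\phi)$ and $\chi=\min(\phi,\phi_{\rm May})/u$, so that $u=1-\gamma\sigma^2\chi$. Since $\gamma\le0$,
$$\gamma\,(s\cdot N)^2/S\le\gamma\,(2\chi\,s\cdot N-S\chi^2).$$
Put $\xi=uy_+-y_-$ and choose $s=(\xi-h_B)/V_0$. We obtain
$$\langle g_{\eta^2}(G(y))\rangle_M\le e^{o(S)}\,e^{-S\gamma\sigma^2\chi^2/2}\,g_{V_0}(\xi-h_B).$$

Replacing $V_0$ by $V(y)$ costs a bounded factor. Now integrate over $A$, separately for each of the $O(S^2)$ values of $(\phi(y),V(y))$, using $dy=u^{-\phi S}d\xi$. The lemma follows, because (7) gives
$$d(\phi)-\phi\log u-\gamma\sigma^2\chi^2/2=\mathcal E(\phi).$$
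∎

### A.2 The weight of one solution: proof of Lemma 3

**Few coordinates are close to zero.** We first show that for each $\delta_1>0$ there is $\zeta\in(0,1)$ such that w.h.p. every normalized solution has at most $\delta_1S$ coordinates in $[-\zeta,\zeta]$.

For this step, use $\eta=\zeta$. Take $R\ge1/\zeta$ so large that $|B^c|\le\delta_1S/2$ and there are at most $e^S$ frames. For small $\zeta$, the cube $x_B+[-\zeta,\zeta]^B$ lies in $\mathcal D$, and (8) gives $|G|\le C\zeta\sqrt S$ on it. Its $\Pi$-measure is thus at least $e^{-CS}$, with $C$ independent of $\zeta$.

If $x$ violates the claim, every point of this cube has at least $\delta_1S/2$ coordinates in $[-2\zeta,2\zeta]$. In Lemma 2 one has $V\ge\sigma^2q_0$, so the set of such points has average measure at most $e^{CS}(C\zeta)^{\delta_1S/2}$. For small $\zeta$, Markov's inequality and a union bound over frames prove the claim.

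**Linearization.** Fix a small $\delta_2>0$, and take $\tau$ from Lemma 1 with accuracy $\delta_2$. Let $I=\{i\in B:x_i>0\}$, let $D$ be the coordinate projection on $I$, and put $L=\mathrm{Id}-J_{BB}D$. Integrating first over the coordinates in $B\setminus I$ gives
$$\int_{\mathbb R^B} g_{\eta^2}(Lz)\,e^{-\tau^2|z_I|^2/(2\eta^2)}\,dz=\det(L_I^TL_I+\tau^2)^{-1/2}\ge e^{-S[d(|I|/S)+\delta_2]}. \tag{24}$$
Let $z$ be the Gaussian vector with density proportional to this integrand. Its covariance has norm at most $C\eta^2/\tau^2$, and $\mathbb E|Lz|^2\le\eta^2S$.

We can write
$$G(x_B+z)=Lz+G(x_B)-J_{BB}\rho,\qquad |\rho_i|\le|z_i|\,1_{|z_i|\ge|x_i|}.$$
Separating the coordinates with $|x_i|\le\zeta$ from the others gives
$$\mathbb E|\rho|^2\le C\eta^2S\Big(\frac{\delta_1}{\tau^2}+\frac{\eta^2}{\tau^4\zeta^2}\Big).$$

Choose $\delta_1\le\delta_2$ small, which fixes $\zeta$. Then choose $\eta$ small and $R$ large. By (8), Markov's inequality and Gaussian tail bounds, with probability at least $1/2$ we have
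$$|Lz|\le2\eta\sqrt S,\qquad |G(x_B)-J_{BB}\rho|\le\delta_2\eta\sqrt S,$$
$$|z|\le\delta_2\zeta\sqrt S,\qquad \max_i|z_i|\le\tfrac12\log S.$$
Let $A_x$ be the set of the corresponding points $y=x_B+z$. It lies in $\mathcal D$. On it, the supports of $y_+$ and $N$ differ in at most $(\delta_1+\delta_2^2+C/R^2)S$ species, and
$$g_{\eta^2}(G(y))\ge e^{-3\delta_2S}g_{\eta^2}(Lz).$$
By (24) and the uniform continuity of $d$, we get $\Pi(A_x)\ge e^{-\delta S}$ when $\delta_2$ is small enough. ∎

## B The random matrix estimates: details

We use the following form of Talagrand's inequality [19]. Suppose the pairs are independent, with entries bounded by $A$. If $\mathcal F$ is a convex, $\Lambda$-Lipschitz function of the entries, then, with universal constants,
$$\mathbb P(|\mathcal F-\langle\mathcal F\rangle|\ge s)\le C\exp\big(-cs^2/(A\Lambda)^2\big). \tag{25}$$

### B.1 General laws: proof of Lemma 1

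For fixed unit vectors $v,v'$, Hoeffding's inequality gives
$$\mathbb P(|v\cdot Jv'|>s)\le2e^{-cs^2S}.$$
A net of the sphere then gives $\|J\|\le C$, with exponential tails.

Next, $\langle|\frac12(J+J^T)v|^2\rangle\le\sigma^2(1+\gamma)/2=\sigma^2/\sigma_u^2$. By (25), $\frac12|(J+J^T)v|$ exceeds $\sigma/\sigma_u+s$ with probability at most $Ce^{-cs^2S}$.

Take an $s$-net of the unit sphere in each coordinate subspace of dimension $\lfloor tS\rfloor$. Together these nets have at most $(3e/(st))^{tS}$ points. Choose $s$ small in terms of $\delta$, and then $t$ small. A union bound over these points and their pairs, followed by the usual passage from a net to the sphere, proves (i).

For (ii), suppose that $|I|/S\to\phi>0$. In Wigner's moment method only the covariances of the entries survive. Thus $J_{II}$ converges in $*$-moments to $\sigma\sqrt\phi\,\mathsf e$, where
$$\mathsf e=\sqrt{\tfrac{1+\gamma}2}\,\mathsf s_1+\mathrm i\sqrt{\tfrac{1-\gamma}2}\,\mathsf s_2$$
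and $\mathsf s_1,\mathsf s_2$ are free standard semicircular elements. Hence the average of $(2S)^{-1}\log\det(L_I^TL_I+\tau^2)$ tends to
$$d_\tau(\phi)=\tfrac\phi2\,\mathrm{tr}\log\big(|1-\sigma\sqrt\phi\,\mathsf e|^2+\tau^2\big).$$
The same holds for $\phi=0$, by the norm bound. Since $d_\tau$ is continuous and every sequence of sizes is allowed, the convergence is uniform in $|I|$.

The Brown measure of $\mathsf e$ is uniform on the ellipse with real and imaginary semi-axes $1+\gamma$ and $1-\gamma$ [20]. By the definition of that measure, $d_\tau(\phi)$ decreases, as $\tau\downarrow0$, to $\phi$ times the average of $\log|1-\sigma\sqrt\phi\,z|$ over the ellipse. This integral equals (7) [1, Appendix A.3]. By Dini's theorem the convergence is uniform on $[0,1]$. We can therefore fix $\tau$ so that (ii) holds on average, with $\delta/2$ in place of $\delta$.

The function $\frac12\log(s^2+\tau^2)$ has an integrable second derivative. It is thus a difference of two even, convex, Lipschitz functions. As in [17], summing either one over the singular values of $L_I$ gives a convex function of $a$ whose Lipschitz constant is bounded in $S$. By (25), a deviation $\delta S/2$ has probability at most $Ce^{-c'S^2}$, with $c'=c'(\delta,\tau)>0$. A union bound over the $2^S$ sets proves (ii). ∎

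### B.2 The keystone law: proof of Lemma 5

An $n\times n$ Wigner matrix with a fixed bounded, centered entry law of variance $\beta$ has expected norm $(2+o(1))\sqrt{\beta n}$ [21]. This applies to the first term of (18). The other terms are bounded uniformly in $p$, and the net argument above controls them. Therefore
$$\langle\|J_{I'I'}\|\rangle\le C\sqrt{|I'|/S} \tag{26}$$
for all sufficiently large sets $I'$, with $C$ independent of $p$. Inequality (25) applies with $A^2\le C/p$. In particular, $\|J\|\le C$ w.h.p.

For fixed $K$, Chernoff's bound gives (i) with exponentially small failure probability. Condition on the pairs meeting $K$, and assume (i).

For $i\notin K$, the variable $X_i$ is a linear combination of independent entries. Its coefficients are $O((pS)^{-1/2})$, and their squares have a bounded sum. Hence $\langle X_i^4\rangle\le C$ for large $S$. The function $(\sum_{i\notin K}X_i^4)^{1/4}$ is convex and $C$-Lipschitz in the remaining entries. By (25), assertion (ii) fails with probability at most $Ce^{-cp\sqrt S}$.

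For (iii), put $I'=I\setminus K$, so that $pS/2\le|I'|\le CpS$. By (25) and (26),
$$\|J_{I'I'}\|\le C\sqrt p+p^{1/8}$$
except with probability $Ce^{-cp^{5/4}S}$. There are at most $\exp(Cp^{4/3}\log(1/p)S)$ choices of $I$. For small $p$, the bound thus holds for all of them, with exponentially small failure probability.

For $j\in K$, consider the $j$-th row and column of $J$ restricted to $I'$. By (i) and $\sqrt SJ_{ij}=\ell\omega_{ij}+O(1)$, each differs from $\lambda f_j$ by $O(\sqrt p)$ in norm. The block $J_{KK}$ has norm $o(1)$. This proves (iii).

All these failure probabilities are $o(S^{-k})$, which allows a union bound over $K$. ∎
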